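# Balanced Momentum in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum Value Iteration (MoVI) acts greedily on an average of past $q$-functions so that errors may cancel. Its known bound contains a term that couples errors and policies. We show that this term cannot be removed: MoVI can fail under i.i.d. centered errors, and can need exponentially many samples on three states. We then correct its evaluation step in two ways. The first gives a bound that combines averaged errors, a linear dependence on the horizon $H$ and a geometric rate. The second gives a model-free algorithm whose sample complexity is minimax optimal up to an absolute constant for every accuracy $\varepsilon\le H/\ln^2(eH)$. Its main subroutine also solves a known MDP with $S$ states and $A$ actions in time $\tilde O(\mathrm{nnz}(P)+SAH)$, improving on $\tilde O(\mathrm{nnz}(P)+SAH^2)$.

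## 1 Introduction

Value-based reinforcement learning repeats an approximate Bellman backup, so its performance depends on how the errors of successive backups combine. In Approximate Value Iteration (AVI) their norms add up, and even centered noise prevents convergence. Vieillard et al. (2020a) proposed MoVI as a remedy. Their main theorem bounds its loss by the sum of the errors, by further sums in which errors are multiplied by the kernels of later policies, and by a term of order $H^2/k$. They derive a sample complexity by assuming that the further sums are centered.

Later work obtained better guarantees for other schemes. Vieillard et al. (2020b) removed the coupled sums by regularizing the evaluation step, but kept the $H^2/k$ term. With a generative model, Zurek and Chen (2026a) determined the sample complexity up to a constant, using an algorithm that stores the empirical model. Chen et al. (2026) matched it without a model, up to additional logarithmic factors.

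Our starting point is that a momentum scheme builds two averages: that of the $q$-functions, and that of the values which were backed up. MoVI lets them drift apart. Section 3 introduces Balanced MoVI, which keeps them together. Section 4 bounds its propagation of errors, with no coupled sums and with an exponentially small term in place of $H^2/k$. It also shows that no such bound holds for MoVI itself, and gives the sample complexity. Section 5 describes the subroutine behind this last result and the faster planning algorithm it yields. Section 6 compares with earlier work. Proofs are in the appendix.

## 2 Background

**Markov Decision Processes.** We consider an MDP with $S$ states, $A$ actions, kernel $P$, reward $|r|\le r_{\max}$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$ and $q_{\max}=Hr_{\max}$. Inequalities, squares and the parts $f^\pm=\max(\pm f,0)$ are componentwise, and $\|\cdot\|$ is the supremum norm. A function of states is also seen as a function of state-action pairs.

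For a function $v$ of states, $Pv(s,a)$ and $\mathrm{Var}(v)(s,a)$ are the mean and variance of $v(s')$ for $s'\sim P(\cdot|s,a)$. We write
$$\langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a),\qquad P_\pi q=P\langle\pi,q\rangle,\qquad R_\pi=(I-\gamma P_\pi)^{-1}.$$
The values of a policy are $q_\pi=R_\pi r$ and $v_\pi=\langle\pi,q_\pi\rangle$, and those of an optimal policy $\pi_*$ are $q_*$ and $v_*$. The set of policies greedy for $q$ is $\mathcal G(q)$. We also use
$$\mathcal Dv=v-\gamma Pv,\qquad \mathcal V_\pi f(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\,\Big|\,s_0=s\Big].$$
The map $\mathcal V_\pi$ is linear and monotone, with $\mathcal V_\pi 1=H$, $\mathcal V_\pi r=v_\pi$ and $\mathcal V_\pi\mathcal Dv=v$.

**Momentum Value Iteration.** From $q_0=0$, MoVI takes $\pi_k$ greedy for the mean of $q_0,\dots,q_{k-1}$ and sets $q_k=r+\gamma P_{\pi_k}q_{k-1}+\epsilon_k$. Vieillard et al. (2020a) state the supremum-norm form of their Theorem 1 as
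$$\|q_*-q_{\pi_{k+1}}\|\le\frac H{k+1}\Big(\Big\|\sum_{j=1}^{k+1}\epsilon_j\Big\|+\sum_{j=0}^{k-1}\gamma^j\|E'_{k,j}\|+2q_{\max}\Big),\tag{1}$$
where $E'_{k,j}=-\sum_{i=1}^{k-j}P_{\pi_{i+j}}\cdots P_{\pi_{i+1}}(I-\gamma P_{\pi_i})\epsilon_i$. In *Sampled MoVI*, each backup uses one fresh next state per pair.

## 3 Balanced Momentum Value Iteration

We first leave open which value $v_k$ is backed up. Given weights $w_k>0$, and starting from $\psi_0=0$ and $W_0=0$, consider
$$\begin{cases}q_k=r+\gamma Pv_k+\epsilon_k\\ \psi_k=\psi_{k-1}+w_kq_k,\qquad W_k=W_{k-1}+w_kv_k\\ \pi_{k+1}\in\mathcal G(\psi_k).\end{cases}\tag{2}$$
With $Z_k=\sum_{j\le k}w_j$, the function $\psi_k/Z_k$ is a moving average of the $q_j$ with mixture rate $\beta_k=Z_{k-1}/Z_k$. Define the cumulative error and the *imbalance* by
$$E_k=-\sum_{j=1}^kw_j\epsilon_j,\qquad \Delta_k=\max_a\psi_k(\cdot,a)-W_k.$$

**Lemma 1.** *For any choice of $v_1,\dots,v_k$,*
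$$q_*-q_{\pi_{k+1}}\le Z_k^{-1}(R_{\pi_*}-R_{\pi_{k+1}})(E_k+\gamma P\Delta_k).$$

MoVI is the case $w_k=1$, $v_k=\langle\pi_k,q_{k-1}\rangle$. For it, a telescoping sum gives
$$\Delta_k=v_{k+1}-\sum_{j=1}^k\langle\pi_j-\pi_{j+1},\psi_{j-1}\rangle.$$
Every term of this sum is nonnegative, as in the be-the-leader lemma of Kalai and Vempala (2005). Changes of policy thus create overestimations that never cancel. We consider two ways of avoiding this.

**The explicit rule.** The first repays the imbalance at the next iteration:
$$v_{k+1}=\Delta_k/w_{k+1}.\tag{3}$$
For unit weights this is the known zero-temperature limit of KL-regularized value iteration. We will gain by letting the weights decay at the end of the run.

**The implicit rule.** The second anticipates the imbalance. If $\epsilon_k=0$, the condition $\Delta_k=0$ is a Bellman optimality equation for $v_k$, with reward $r-(W_{k-1}-\psi_{k-1})/w_k$. For this rule we normalize $r\in[-1,0]$ by an affine change of rewards, and define the nonnegative cost
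$$c_k=-r+(W_{k-1}-\psi_{k-1})^+/w_k.\tag{4}$$
For a cost $c\ge0$, let $J(c)=\min_\pi\mathcal V_\pi c$ be the optimal cost-to-go. Call a function $y$ of states *feasible for $c$* if $y\ge0$ and $\mathcal Dy\le c$. The largest feasible function is $J(c)$. The implicit rule sets $v_k=-y$ for some $y$ feasible for $c_k$. A crude approximation of $J(c_k)$ will be enough.

## 4 Analysis

### 4.1 Propagation of errors

**Theorem 1.** *Under the explicit rule, for arbitrary weights and errors,*
$$q_*-q_{\pi_{k+1}}\le\frac1{Z_k}\Big[(R_{\pi_*}-R_{\pi_{k+1}})E_k+2\gamma Hw_k\|q_k\|\Big],$$
*and $w_k\|q_k\|\le\sum_{j=1}^k\gamma^{k-j}w_j\|r+\epsilon_j\|$.*

**Corollary 1.** *Fix an even number $K$ of iterations and take $w_k=\min\{1,\gamma^{k/2-K/4}\}$. Then*
$$\|q_*-q_{\pi_{K+1}}\|\le\frac{4H}K\max_{k\le K}\Big\|\sum_{j=1}^k\epsilon_j\Big\|+\frac{8H^2}K\,\gamma^{K/4}\max_{k\le K}\|r+\epsilon_k\|.$$
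*If the backups are sampled, so that $q_k=r+\gamma\hat P_kv_k$ for stochastic matrices $\hat P_k$, then $\|q_k\|\le2q_{\max}$ for all $k$.*

Compared with (1), the coupled sums have disappeared and the $H^2/K$ term is multiplied by $\gamma^{K/4}$. The last statement shows that this is not obtained by inflating the functions to be estimated.

The first term is optimal up to a factor $4/\gamma$ for any scheme that sees the MDP only through the $q_k$. Take one state, two actions with rewards $(\rho,-\rho)$ or $(-\rho,\rho)$, and $\epsilon_k=-r$. The two cases produce the same iterates, and any policy loses at least $\gamma H\rho$ in one of them.

The implicit rule compensates errors in a similar way. Let $E_k^*=\max_{0\le j\le k}E_j$ componentwise, with $E_0=0$.

**Theorem 2.** *Under the implicit rule, for arbitrary weights and errors,*
$$v_*-v_{\pi_{k+1}}\le\frac1{Z_k}\Big[\mathcal V_{\pi_*}E_k^*-\mathcal V_{\pi_{k+1}}E_k+Hw_{k+1}\|J(c_{k+1})\|\Big].$$

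The inaccuracy of $v_1,\dots,v_k$ enters only through the last term. It therefore suffices to keep $J(c_k)$ bounded while the weights decay.

### 4.2 On the need for a correction

**Proposition 1.** *For every $\gamma$, there are a five-state MDP and errors $\epsilon_k$ that are i.i.d. over $k$, centered and bounded by $1$, for which MoVI almost surely satisfies $\|q_*-q_{\pi_k}\|\ge\gamma^3/4$ for all large $k$.*

For these errors the bound of Corollary 1 tends to zero almost surely. No sharper analysis can therefore give such a bound for MoVI. The difficulty also arises with ordinary sampling noise.

**Proposition 2.** *For every $\gamma$, there is an MDP with three states, two actions and $r_{\max}=1$ such that, for each $2\le k\le2^{H/2-1}$, Sampled MoVI satisfies*
$$\mathbb P\big(\|q_*-q_{\pi_{k+1}}\|\ge\gamma^2H/4\big)\ge1/4.$$

In particular, the polynomial sample complexity of Vieillard et al. (2020a, Proposition 1) is false without their Assumption 1.

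### 4.3 On the sample complexity

Assume now that $r\in[-1,0]$ is known and that a generative model provides independent samples of $P(\cdot|s,a)$. For $0<\varepsilon\le H$ and $0<\delta<1$, let
$$L=\ln\frac{6SA}\delta,\qquad K=\Big\lceil\log_2\frac{8H^2}\varepsilon\Big\rceil,\qquad n=\frac{208^2H^3L}{\varepsilon^2}.$$
Algorithm 1 implements the implicit rule with the routine Lookahead of Section 5. An integer $\ell\ge1$ trades memory for samples.

> **Algorithm 1: Sampled Balanced MoVI.** Set $\psi_0=0$ and $W_0=0$. For $k=1,\dots,K$:
>
> 1. Set $w_k=2^{-k}$, form $c_k$ by (4), and let $v_k=-\mathrm{Lookahead}(c_k,4H,\delta/(3K))$.
> 2. For each pair, draw $n_k=\lceil\max\{n\sqrt{w_k},\,512H(L+\ln K)\}\rceil$ fresh next states $s'_i$, and set $q_k(s,a)=r(s,a)+\frac\gamma{n_k}\sum_iv_k(s'_i)$.
> 3. Update $\psi_k$ and $W_k$ by (2).
>
> Return a deterministic $\pi\in\mathcal G(\psi_K)$.

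**Theorem 3.** *With probability at least $1-\delta$, Algorithm 1 returns a policy with $\|v_*-v_\pi\|\le\varepsilon$, and hence $\|q_*-q_\pi\|\le\varepsilon$. It stores $O(\ell SA)$ numbers and runs in time proportional to its number of samples. It draws the same deterministic number of samples from every pair, namely*
$$O\Big(\frac{H^3L}{\varepsilon^2}+\ell^2H^{1+1/\ell}K\ln\frac{SAHK}\delta\Big).$$

**Corollary 2.** *(a) With $\ell=\lceil\log_2(2H)\rceil$, the total number of samples and the running time are*
$$O\Big(SA\Big(\frac{H^3}{\varepsilon^2}+H\ln^4(eH)\Big)L\Big).$$
*This is $O(SAH^3L/\varepsilon^2)$ for all $\varepsilon\le H/\ln^2(eH)$.*

*(b) For any $\ell$ and $\varepsilon\le H^{1-1/\ell}$, they are $O(\ell^4SAH^3L/\varepsilon^2)$. For fixed $\ell$, the memory is $O(SA)$.*

All constants are absolute. Zurek and Chen (2026a) prove the matching lower bound. Let $S\ge2$, $A\ge3$, $\gamma\ge1/2$, $\varepsilon\le H/2$ and $\delta\le1/4$. Any algorithm that fixes its sample counts in advance and returns an $\varepsilon/27$-optimal policy with probability $1-\delta$ needs at least $SAH^3\log(SA/(8\delta))/(96\varepsilon^2)$ samples. Algorithm 1 belongs to this class.

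## 5 The lookahead step

It remains to approximate $J(c)$ from below to constant relative accuracy. The costs (4) can be very large on bad actions, so the work must not depend on $\|c\|$.

We adapt the construction of Chen et al. (2026). It is a monotone value iteration with a speed limit, in which $Py_t$ is estimated from increments over nested blocks of time. Given $u>0$ and $\delta'\in(0,1)$, let
$$N=\lceil32H\rceil,\quad d=\frac uN,\quad B=\lfloor N^{1/\ell}\rfloor+1,\quad\theta=\frac1{64\ell B},\quad m=\Big\lceil\frac2\theta\ln\frac{2NSA}{\delta'}\Big\rceil.$$
For $t\ge1$, let $b(t)$ be the largest power of $B$ dividing $t$, and let $p(t)=t-b(t)$.

> **Algorithm 2: Lookahead$(c,u,\delta')$.** Set $y_0=0$ and $C_0=c-d/2$. For $t=0,\dots,N-1$:
>
> 1. If $t\ge1$, let $f_t=\gamma(y_t-y_{p(t)})/(b(t)d)$. For each $(s,a)$, draw $mb(t)$ fresh independent pairs of next states $(s'_i,s''_i)$, and set
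> $$C_t(s,a)=C_{p(t)}(s,a)+\frac dm\sum_i\Big[f_t(s'_i)-\theta\big(f_t(s'_i)-f_t(s''_i)\big)^2\Big].$$
> 2. Let $y_{t+1}(s)$ be the projection of $\min_aC_t(s,a)$ on $[y_t(s),y_t(s)+d]$.
>
> Return $y_N$.

**Proposition 3.** *Lookahead always returns $0\le y_N\le u$. It stores $O(\ell SA)$ numbers and uses $O(\ell^2H^{1+1/\ell}\ln(2SAH/\delta'))$ samples and operations per pair. If $c\ge0$ and $J(c)\le u$, then with probability at least $1-\delta'$, $y_N$ is feasible for $c$ and $J(c)-y_N\le u/4$.*

This cost does not depend on the scale $u$. When $P$ is known, the routine can therefore be repeated on exact residuals. We count arithmetic operations and uniform random draws at unit cost, and write $\mathrm{nnz}(P)$ for the number of nonzero transition probabilities.

**Corollary 3.** *Let $P$ and $r\in[-1,0]$ be given, let $0<\varepsilon\le H$, and let $T=\lceil\log_4(2H^2/\varepsilon)\rceil$. An $\varepsilon$-optimal policy can be computed with probability at least $1-\delta$ in time*
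$$O\Big(T\Big[\mathrm{nnz}(P)+SAH\ln^2(eH)\ln\frac{2SAHT}\delta\Big]\Big).$$

## 6 Related work and discussion

**Error bounds.** Compensation of errors goes back to Speedy Q-learning and Dynamic Policy Programming (Azar et al., 2011, 2012). The closest result to Theorem 1 is Theorem 1 of Vieillard et al. (2020b). In the zero-temperature limit, and assuming $\|q_k\|\le q_{\max}$, it bounds the loss by $2H\|\sum_{j\le k}\epsilon_j\|/k+4Hq_{\max}/k$. Our proof uses the same residual argument, and unit weights recover their bound.

Time-varying weights appear in Kitamura et al. (2021). Geometric rates with moving averages are also known, but with a quadratic horizon factor (Vieillard et al., 2020b, Theorem 2), or with coupled errors or a non-stationary policy (Kozuno et al., 2022). To our knowledge, Corollary 1 is the first bound for a stationary policy that combines plain averaged errors, a linear horizon factor and a geometric rate. It requires $K$ to be chosen in advance.

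**Sample complexity.** The table compares guarantees for finding a stationary $\varepsilon$-optimal policy.

| Method | Samples per pair | Accuracy | Memory |
|---|---|---|---|
| Kozuno et al. (2022) | $\tilde O(H^3/\varepsilon^2)$ | $\varepsilon\le1/H$ | $O(SA)$ |
| Jin et al. (2024) | $\tilde O(H^3/\varepsilon^2)$ | $\varepsilon\le\sqrt H$ | $O(SA)$ |
| Chen et al. (2026) | $\tilde O(H^3/\varepsilon^2)$ | $\varepsilon<H$ | $O(SA\log2H)$ |
| Zurek and Chen (2026a) | $O(H^3L/\varepsilon^2)$ | $\varepsilon\le H$ | $O(S^2A)$ |
| Corollary 2(a) | $O(H^3L/\varepsilon^2)$ | $\varepsilon\le H/\ln^2(eH)$ | $O(SA\log2H)$ |
| Corollary 2(b), fixed $\ell$ | $O(H^3L/\varepsilon^2)$ | $\varepsilon\le H^{1-1/\ell}$ | $O(SA)$ |

The parameters of Chen et al. give of order $\kappa H^3/\varepsilon^2+\kappa^3H^2\log(2H)/\varepsilon$ samples per pair, where $\kappa$ grows like $L+\log H+\log\log(H/\varepsilon)$. For average rewards, Zurek and Chen (2026b) obtain a sharp leading term without a model, with a remainder that depends on a condition number.

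**Algorithmic ingredients.** The cost (4) penalizes actions by their estimated gap, as in advantage learning (Bellemare et al., 2016). Monotone iterates and recentering come from Sidford et al. (2018), the speed limit from Jin et al. (2024), and total-variance arguments from Azar et al. (2013). The nested blocks, in base two, are due to Chen et al. (2026). So is the key observation that Bellman inequalities control the variance of a *difference* of iterates.

Chen et al. bound this variance uniformly over policies, and spend $\tilde O(H^2/u)$ samples per pair on differences at scale $u$. We instead charge the variance at each pair to the Bellman slack of that same pair. This gives $\tilde O(H)$ at every scale and allows unbounded costs. It is what makes the implicit rule usable, and what improves the planning time $\tilde O(\mathrm{nnz}(P)+SAH^2)$ of Jin et al. (2024). Momentum then lets us return the greedy policy, with no separate certificate.

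## 7 Conclusion

MoVI does not compensate its errors in general, because each change of policy can leave an overestimation behind. Balancing its two averages removes this effect. It yields averaged errors together with a geometric rate and, with a crude lookahead, a model-free sample complexity that is optimal up to a constant. For $H/\ln^2(eH)<\varepsilon\le H$, our bound still exceeds the optimal order by at most a factor $\ln^4(eH)$. We do not know whether this factor, or the logarithm in the memory, can be removed. We have not tested these schemes with function approximation.

## References

- M. G. Azar, R. Munos, M. Ghavamzadeh, H. J. Kappen (2011). Speedy Q-learning. *NeurIPS*.
- M. G. Azar, V. Gómez, H. J. Kappen (2012). Dynamic policy programming. *JMLR*.
- M. G. Azar, R. Munos, H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
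- M. G. Bellemare, G. Ostrovski, A. Guez, P. Thomas, R. Munos (2016). Increasing the action gap. *AAAI*.
- Z. Chen, C. Lu, Z. Zhang (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- D. Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- Y. Jin, I. Karmarkar, A. Sidford, J. Wang (2024). Truncated variance reduced value iteration. arXiv:2405.12952.
- A. Kalai, S. Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- T. Kitamura, L. Zhu, T. Matsubara (2021). Geometric value iteration. arXiv:2107.07659.
- T. Kozuno et al. (2022). KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211.
- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- N. Vieillard, B. Scherrer, O. Pietquin, M. Geist (2020a). Momentum in reinforcement learning. *AISTATS*.
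- N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, M. Geist (2020b). Leverage the average. *NeurIPS*. arXiv:2003.14089.
- M. Vose (1991). A linear algorithm for generating random numbers with a given distribution. *IEEE Transactions on Software Engineering*.
- M. Zurek, Y. Chen (2026a). Bellman residual bracketing. arXiv:2611.19566.
- M. Zurek, Y. Chen (2026b). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

# Appendix

Appendix A proves the error bounds and Appendix B the counterexamples. Appendix C gives two tools, which are used in Appendix D for the lookahead and in Appendix E for the sample complexity.

## A Proofs of Theorems 1 and 2

Summing (2) gives
$$\psi_k=Z_kr+\gamma PW_k-E_k.\tag{5}$$

**Proof of Lemma 1.** By (5), every policy $\mu$ satisfies
$$(I-\gamma P_\mu)(Z_kq_\mu-\psi_k)=E_k+\gamma P(\langle\mu,\psi_k\rangle-W_k)\le E_k+\gamma P\Delta_k,$$
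with equality for $\mu=\pi_{k+1}$. Apply the nonnegative matrix $R_\mu$ for $\mu=\pi_*$ and for $\mu=\pi_{k+1}$, and subtract. ∎

**Proof of Theorem 1.** Rule (3) gives $W_k=\max_a\psi_{k-1}$. Hence $\Delta_k=\max_a\psi_k-\max_a\psi_{k-1}$ and $\|\Delta_k\|\le w_k\|q_k\|$. The first claim follows from Lemma 1, since the rows of $R_\mu$ sum to $H$. The second follows by induction from $w_kq_k=w_k(r+\epsilon_k)+\gamma P\Delta_{k-1}$ and $\Delta_0=0$. ∎

**Proof of Corollary 1.** We have $Z_K\ge K/2$. The weights are nonincreasing and $w_1=1$, so summation by parts gives $\|E_K\|\le\max_{k\le K}\|\sum_{j\le k}\epsilon_j\|$. Since $1/(1-\sqrt\gamma)\le2H$,
$$\sum_{j\le K}\gamma^{K-j}w_j\le\gamma^{K/4}\sum_{j\le K}\gamma^{(K-j)/2}\le2H\gamma^{K/4}.$$
Theorem 1 now gives the bound. Moreover, $\|v_{k+1}\|\le(w_k/w_{k+1})\|q_k\|\le\gamma^{-1/2}\|q_k\|$. For sampled backups this yields $q_1=r$ and $\|q_{k+1}\|\le r_{\max}+\sqrt\gamma\|q_k\|$, so $\|q_k\|\le2q_{\max}$. ∎

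**Proof of Theorem 2.** Let $F_k=W_k-\psi_k$ and $G_k=c_k+\mathcal Dv_k$. Feasibility gives $G_k\ge0$. By (5), and then by (2) and (4),
$$F_k=\mathcal DW_k-Z_kr+E_k,\tag{6}$$
$$F_k=F_{k-1}+w_k(\mathcal Dv_k-r-\epsilon_k)=-F_{k-1}^-+w_k(G_k-\epsilon_k).\tag{7}$$
From (7), $F_k^-\le(F_{k-1}^-+E_{k-1}-E_k)^+$. This reads $F_k^-+E_k\le\max\{F_{k-1}^-+E_{k-1},E_k\}$, so $F_k^-+E_k\le E_k^*$ by induction. With (6), we obtain
$$0\le F_k^+=F_k+F_k^-\le\mathcal DW_k-Z_kr+E_k^*.\tag{8}$$
Applying $\mathcal V_{\pi_*}$ gives $Z_kv_*-W_k\le\mathcal V_{\pi_*}E_k^*$.

The policy $\pi=\pi_{k+1}$ minimizes $F_k(s,\cdot)$ at each state. Since $r\le0$ and $c_{k+1}\ge0$,
$$\langle\pi,F_k\rangle=\min_aF_k\le w_{k+1}\min_ac_{k+1}\le w_{k+1}J(c_{k+1}).$$
Applying $\mathcal V_\pi$ to (6) then gives $W_k-Z_kv_\pi\le Hw_{k+1}\|J(c_{k+1})\|-\mathcal V_\pi E_k$. Adding the two bounds concludes. ∎

## B Proofs of Propositions 1 and 2

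Here $\psi_k=\sum_{j\le k}q_j$, and ties may be broken arbitrarily.

**Proof of Proposition 1.** The states are $0,\dots,4$, the actions are $a$ and $b$, and transitions are deterministic. States $0$ and $1$ lead to $0$, and state $4$ leads to $3$. From $s\in\{2,3\}$, action $a$ leads to $s-1$ and action $b$ leads to $0$. The only nonzero reward is $r(3,b)=\gamma^2/4$.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and $\xi_0=0$. The only nonzero errors are $\epsilon_k(1,\cdot)=\xi_k$ and $\epsilon_k(2,a)=-\gamma\xi_k$. Then
$$q_k(1,\cdot)=\xi_k,\quad q_k(2,a)=\gamma(\xi_{k-1}-\xi_k),\quad\psi_k(2,a)=-\gamma\xi_k,\quad\psi_k(2,b)=0.$$
For $k\ge1$, $\pi_{k+1}(2)=a$ exactly when $\xi_k=-1$, so
$$q_{k+1}(3,a)=\gamma^2(1+\xi_{k-1})\mathbf 1\{\xi_k=-1\}.$$
The strong law, applied separately to even and odd $k$, gives $\psi_k(3,a)/k\to\gamma^2/2$ almost surely. Since $\psi_k(3,b)/k=\gamma^2/4$, eventually $\pi_k(3)=a$. Then $q_{\pi_k}(4,\cdot)=0$, whereas $q_*(4,\cdot)=\gamma^3/4$. ∎

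**Proof of Proposition 2.** States $s_+$ and $s_-$ are absorbing, with rewards $1$ and $-1/2$. At $s_0$ both actions have reward $0$. Action *stay* returns to $s_0$, and action *leave* moves to $s_+$ or $s_-$ with equal probability. Thus $q_*(s_0,\text{stay})=\gamma^2H/4$, while $q_\pi(s_0,\text{stay})=0$ if $\pi$ stays.

Call the next state sampled for *leave* at iteration $j$ the $j$-th draw. Let $\alpha_j=\gamma H(1-\gamma^{j-1})$, which is increasing, and positive for $j\ge2$. Then $q_j(s_0,\text{leave})$ equals $\alpha_j$ if the draw is $s_+$, and $-\alpha_j/2$ otherwise. Define
$$U_j=\langle\pi_{j+1},q_j\rangle(s_0),\quad X_j=\psi_j(s_0,\text{stay})-\psi_j(s_0,\text{leave}),\quad Y_j=X_j+\gamma U_j.$$
We have $q_j(s_0,\text{stay})=\gamma U_{j-1}$, $X_j=Y_{j-1}-q_j(s_0,\text{leave})$ and $U_1=X_1=0$.

Suppose that the first $k-1$ draws contain no run of $\lceil H/2\rceil$ consecutive $s_+$. We show by induction on $2\le j\le k$ that $U_j\ge0$, and that $X_j>0$ whenever draw $j$ is $s_-$.

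If draw $j$ is $s_+$, both entries of $q_j(s_0,\cdot)$ are nonnegative, so $U_j\ge0$. Otherwise, let $i\ge1$ be the last index before $j$ with $X_i\ge0$, so that $Y_i\ge0$. For $i<t<j$ we have $X_t<0$. By induction draw $t$ is $s_+$, so $U_t=\alpha_t$ and $Y_t=Y_{t-1}-\alpha_t/H$. These draws form a run, so $j-1-i<H/2$ and
$$X_j=Y_{j-1}+\frac{\alpha_j}2\ge\alpha_j\Big(\frac12-\frac{j-1-i}H\Big)>0.$$
Hence $U_j=\gamma U_{j-1}\ge0$, which completes the induction.

A forbidden run has probability at most $k2^{-H/2}\le1/2$. Independently, draw $k$ is $s_-$ with probability $1/2$. So $\pi_{k+1}$ stays with probability at least $1/4$. ∎

## C Two tools

The first is a standard form of the inequality of Freedman (1975).

**Lemma 2.** *Let $X_1,\dots,X_M$ be martingale differences whose conditional variances sum to $\Sigma$. Let $\lambda,x>0$ be deterministic, with $\lambda|X_i|\le1$. With probability at least $1-2e^{-x}$,*
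$$\max_{j\le M}\Big|\sum_{i\le j}X_i\Big|\le\lambda\Sigma+\frac x\lambda.$$

*Proof.* Let $\Sigma_j\le\Sigma$ be the sum of the first $j$ conditional variances. Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes $\exp(\pm\lambda\sum_{i\le j}X_i-\lambda^2\Sigma_j)$ are nonnegative supermartingales starting at $1$. By the maximal inequality, each ever exceeds $e^x$ with probability at most $e^{-x}$. ∎

The second is a pointwise form of the variance bound of Chen et al. (2026).

**Lemma 3.** *Let $D$ be a function of states with $0\le D\le\rho$, and let $g\ge0$ satisfy $\mathcal DD\le g$. Then $\gamma^2\mathrm{Var}(D)\le2\rho g-\mathcal D(D^2)$.*

*Proof.* We have
$$\gamma^2\mathrm{Var}(D)\le\gamma P(D^2)-(\gamma PD)^2=-\mathcal D(D^2)+(D+\gamma PD)\,\mathcal DD,$$
and $0\le D+\gamma PD\le2\rho$. ∎

## D Proof of Proposition 3

### D.1 Blocks and cost

Let $I_0=\emptyset$ and $I_t=\{t\}\cup I_{p(t)}$. The intervals $(p(\tau),\tau]$, for $\tau\in I_t$, partition $(0,t]$. The map $p$ lowers the last nonzero base-$B$ digit by one, and $N<B^\ell$. For indices up to $N$, this gives four facts.

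1. $|I_t|\le\ell B$, since $|I_t|$ is the digit sum of $t$.
2. $\sum_{\tau=1}^Nb(\tau)\le\ell N$, since at most $N/B^i$ indices have $b(\tau)=B^i$.
3. If $\tau\in I_t$, then $t-p(\tau)<Bb(\tau)$. Indeed, if $b(\tau)=B^i$, then $t$ and $p(\tau)$ share all digits above position $i$.
4. $I_{t+1}\subseteq I_t\cup\{t+1\}$, since $p(t+1)=B^i\lfloor t/B^i\rfloor$ when $b(t+1)=B^i$. Each index therefore leaves these sets at most once.

By the last identity, only the pairs $(y_\tau,C_\tau)$ with $\tau=B^i\lfloor t/B^i\rfloor$, $0\le i<\ell$, need to be kept, together with the new iterate. By fact 2, each state-action pair is sampled at most $2m\ell N$ times. As $B=O(H^{1/\ell})$, the stated costs follow. We always have $0\le y_{t+1}-y_t\le d$, so $0\le y_N\le u$ and $0\le f_t\le1$.

### D.2 Estimation errors

Consider one summand $\zeta=f(s')-\theta(f(s')-f(s''))^2$, where $f=f_\tau$ is determined before the draw. It lies in $[-\theta,1]$ and has conditional mean $Pf-2\theta\mathrm{Var}(f)$. Since $(f(s')-f(s''))^2\le|f(s')-f(s'')|$, the triangle inequality in $L^2$ bounds its conditional variance by $(1+\sqrt2\theta)^2\mathrm{Var}(f)\le2\mathrm{Var}(f)$.

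Fix $t<N$ and a pair. Apply Lemma 2 to the centered summands that make up $C_t$, with $\lambda=\theta$ and $x=\ln(2NSA/\delta')\le m\theta/2$. It gives
$$-\frac m2\le\sum(Pf-\zeta)\le4\theta\sum\mathrm{Var}(f)+\frac m2.$$
By a union bound, this holds for all $t<N$ and all pairs with probability at least $1-\delta'$. We work on this event from now on.

Write $D_\tau=y_\tau-y_{p(\tau)}$ and $e_t=c+\gamma Py_t-C_t$. Multiplying by $d/m$, and using $y_t=\sum_{\tau\in I_t}D_\tau$ and $C_0=c-d/2$, we get
$$0\le e_t\le4\theta\sum_{\tau\in I_t}\frac{\gamma^2\mathrm{Var}(D_\tau)}{b(\tau)d}+d.\tag{9}$$

### D.3 Feasibility

Let $g_t=c-\mathcal Dy_t$ be the slack. We have $g_0=c\ge0$. If $g_t\ge0$, then $e_t\ge0$ gives
$$y_{t+1}\le\max\{y_t,\min_aC_t\}\le c+\gamma Py_t\le c+\gamma Py_{t+1}.$$
Hence $g_t\ge0$ for all $t\le N$, and $y_N$ is feasible.

### D.4 Charging the errors to the slack

Let $\tau\in I_t$. We have $\mathcal DD_\tau=g_{p(\tau)}-g_\tau\le g_{p(\tau)}$ and $g_{p(\tau)}=g_t+\mathcal D(y_t-y_{p(\tau)})$. Lemma 3 with $\rho=b(\tau)d$ gives
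$$\frac{\gamma^2\mathrm{Var}(D_\tau)}{b(\tau)d}\le2g_t+\mathcal D\phi_{\tau,t},\qquad\phi_{\tau,t}=2(y_t-y_{p(\tau)})-\frac{D_\tau^2}{b(\tau)d}.$$
Set $\Phi_t=4\theta\sum_{\tau\in I_t}\phi_{\tau,t}$. By (9), fact 1 and $8\theta\ell B=1/8$,
$$e_t\le\tfrac18g_t+\mathcal D\Phi_t+d.\tag{10}$$

Each $\phi_{\tau,t}$ is nondecreasing in $t$. It is nonnegative because $D_\tau^2/(b(\tau)d)\le D_\tau\le y_t-y_{p(\tau)}$, and it is at most $2Bb(\tau)d$ by fact 3. Therefore
$$\Phi_{t+1}\ge\Phi_t-\omega_t,\qquad\omega_t=8\theta Bd\sum_{\tau\in I_t\setminus I_{t+1}}b(\tau).$$
By facts 4 and 2,
$$\sum_{t<N}\omega_t+\|\Phi_N\|\le8\theta Bd\sum_{\tau=1}^Nb(\tau)\le\frac u8.\tag{11}$$

### D.5 Progress

Let $z_t=\frac78(J(c)-y_t)-\Phi_t$ and $M_t=\max_sz_t(s)$. Then $M_0\le7u/8$, and
$$z_{t+1}\le z_t-\tfrac78(y_{t+1}-y_t)+\omega_t.\tag{12}$$
In particular $M_{t+1}\le M_t+\omega_t$.

Suppose that $M_t\ge2Hd$. Since $\mathcal DJ(c)\le c$, we have $g_t\ge\mathcal D(J(c)-y_t)$. By (10), at every pair,
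$$C_t-y_t=g_t-e_t\ge\mathcal Dz_t-d\ge z_t-\gamma M_t-d\ge d-(M_t-z_t).$$
The right-hand side does not depend on the action and is at most $d$. Hence $y_{t+1}-y_t\ge d-(M_t-z_t)$, and (12) gives
$$M_{t+1}\le M_t-\tfrac78d+\omega_t.$$

If $M_t\ge2Hd$ for all $t<N$, then $M_N\le\sum_t\omega_t$, because $Nd=u$. Otherwise $M_N\le2Hd+\sum_t\omega_t$. In both cases, (11) and $2Hd\le u/16$ yield
$$\tfrac78(J(c)-y_N)\le M_N+\|\Phi_N\|\le\tfrac3{16}u.$$
Thus $J(c)-y_N\le3u/14\le u/4$. ∎

### D.6 Proof of Corollary 3

Alias tables are built in time $O(\mathrm{nnz}(P))$ and then give each sample in constant time (Vose, 1991). Take $\ell=\lceil\log_2(2H)\rceil$, so that $H^{1/\ell}\le2$.

We maintain $U$ and $u$ such that $c=\mathcal DU-r\ge0$ and $J(c)=U-v_*\le u$, starting from $U=0$ and $u=H$. Each round computes $c$ exactly, calls $y=\mathrm{Lookahead}(c,u,\delta/T)$, and replaces $(U,u)$ by $(U-y,u/4)$. By Proposition 3, the invariant survives $T$ rounds with probability at least $1-\delta$. For the final $c$, a policy with $\pi(s)\in\arg\min_ac(s,a)$ satisfies
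$$v_*-v_\pi\le U-v_\pi=\mathcal V_\pi c\le H\|J(c)\|\le H^24^{-T}\le\varepsilon.\qquad∎$$

## E Proof of Theorem 3

The costs follow from Proposition 3 and $\sum_k\sqrt{w_k}\le5/2$. For the guarantee, let
$$u=4H,\qquad\sigma_k^2=\gamma^2\mathrm{Var}(v_k),\qquad\chi=\sqrt{\frac{HL}n}=\frac\varepsilon{208H}.$$
Note that $-u\le v_k\le0$ always holds.

### E.1 Three events

Each of the following has probability at least $1-\delta/3$. We work on their intersection.

(i) Every call to Lookahead with $J(c_k)\le u$ satisfies the conclusion of Proposition 3. This follows by conditioning on the past at each call.

(ii) For all $k\le K$,
$$|\epsilon_k|\le\frac{\sigma_k^2}{32u}+\frac u{16H}.$$
Indeed, $\epsilon_k(s,a)$ is a sum of $n_k$ martingale differences bounded by $u/n_k$, with total conditional variance $\sigma_k^2/n_k$. Apply Lemma 2 with $\lambda=n_k/(32u)$ and $x=L+\ln K$, and take a union bound over $k$ and pairs.

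(iii) With $\lambda=L/(8\chi)$,
$$\max_{k\le K}|E_k|\le\bar E:=\frac\lambda n\sum_{k=1}^Kw_k^{3/2}\sigma_k^2+\frac L\lambda.$$
Here Lemma 2 is applied once per pair, to all samples drawn in step 2 of the algorithm. The differences are bounded by $uw_k/n_k\le u/n$, and $\lambda u/n=\chi/2\le1$. Their conditional variances sum to $\sum_kw_k^2\sigma_k^2/n_k\le n^{-1}\sum_kw_k^{3/2}\sigma_k^2$.

### E.2 The lookahead problems stay bounded

We show that $J(c_k)\le u$ for $k\le K+1$, where $w_{K+1}=2^{-K-1}$. First, $J(c_1)=J(-r)\le H$.

Suppose that $J(c_k)\le u$ for some $k\le K$. By (i), $-v_k$ is feasible for $c_k$. Lemma 3 with $D=-v_k$ and $g=c_k$ gives
$$\mathcal V_\mu\sigma_k^2\le2u\,\mathcal V_\mu c_k\quad\text{for every policy }\mu.\tag{13}$$
Take $\mu$ optimal for $c_k$. By (i), $\mathcal V_\mu G_k=J(c_k)+v_k\le u/4$. By (ii) and (13), $\mathcal V_\mu|\epsilon_k|\le u/16+u/16$. Finally, (7) gives $F_k^+\le w_k(G_k+|\epsilon_k|)$, so $c_{k+1}\le1+2G_k+2|\epsilon_k|$. Therefore
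$$J(c_{k+1})\le\mathcal V_\mu c_{k+1}\le H+\frac u2+\frac u4=u.$$
In particular the run follows the implicit rule, so Theorem 2 and (8) apply.

### E.3 The cumulative error along any policy

Let $\mu$ be any policy and $z=\|\mathcal V_\mu\bar E\|$. The argument is deterministic on our events, so $\mu$ may depend on the samples.

By (8), with $W_{k-1}\le0$ and $Z_{k-1}\le1$, we have $\mathcal V_\mu F_{k-1}^+\le H+z$. Then (4) and (13) give $w_k\mathcal V_\mu\sigma_k^2\le8H(2H+z)$. Substituting in the definition of $\bar E$,
$$z\le\frac{20\lambda H}n(2H+z)+\frac{HL}\lambda=\frac52\chi(2H+z)+8\chi H.$$
Since $\chi\le1/5$, this gives $z\le26\chi H=\varepsilon/8$.

We use this for $\pi_*$ and for the returned policy $\pi$. Theorem 2 and $Z_K\ge1/2$ give
$$\|v_*-v_\pi\|\le2\Big(\frac\varepsilon8+\frac\varepsilon8+4H^22^{-K-1}\Big)\le\varepsilon.\qquad∎$$

### E.4 Proof of Corollary 2

Let $x=H/\varepsilon\ge1$ and $\Lambda=\ln(eH)$. Then $K=O(\Lambda+\ln x)$ and $\ln(SAHK/\delta)=O(L(\Lambda+\ln x))$. The number of samples per pair is thus
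$$O\Big(HL\big[x^2+\ell^2H^{1/\ell}(\Lambda+\ln x)^2\big]\Big).$$
In case (a), $\ell=O(\Lambda)$ and $H^{1/\ell}\le2$, so the second term in the bracket is $O(\Lambda^4+\ln^4x)=O(\Lambda^4+x^2)$. In case (b), $H^{1/\ell}\le x$ and $\Lambda\le1+\ell\ln x$, so it is $O(\ell^4x(1+\ln x)^2)=O(\ell^4x^2)$. ∎
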